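\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fmoe}{f_{\mathrm{MoE}}}
\newcommand{\dexp}{d_{exp}}
\DeclareMathOperator{\rank}{rank}

\title{A short proof that sparse mixtures of experts\\ cannot copy a Gaussian input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Mixture of Experts (MoE) layer evaluates only a few of its neurons on each input. Boix-Adsera proved that on Gaussian data this restriction prevents it from approximating even the identity function. That proof conditions the Gaussian on the regions selected by the router, and relies on a technical lemma from another paper to control the conditional distributions.

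We give a self-contained proof that takes one line of inequalities. The outputs of the layer lie in a small number of low-dimensional subspaces. Given this observation, Jensen's inequality and a one-dimensional Gaussian integral suffice. The proof recovers the full theorem with explicit constants, and removes its assumption of hard gating.
\end{abstract}

\section{Introduction}

When can a dense Multilayer Perceptron (MLP) be replaced by a sparse Mixture of Experts (MoE)? Boix-Adsera \cite{Boi25} gives evidence that the answer depends on the input distribution. The replacement works well on the internal activations of pretrained language models, but sparsity brings little benefit on Gaussian data.

The main theoretical result behind this contrast is an impossibility theorem \cite[Theorem 3.3]{Boi25}. Take $x\sim N(0,I_d/d)$, and a hard-gated MoE that activates $k$ of its $m$ experts, each of width $\dexp$. The theorem provides universal constants $c,c'>0$ such that, whenever $k\dexp<d/2$ and $m^k\le e^{cd}$, the layer has mean squared error greater than $c'$ on the identity function.

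The proof in \cite{Boi25} partitions the input space according to which experts are active. The cells can be arbitrary measurable sets, so it needs an error bound that holds for a Gaussian conditioned on any set that is not too small. This is the difficult step, and it is imported from Boix-Adsera and Rigollet \cite[Lemma C.2]{BR25}. We ask whether it is needed:

\begin{center}
\textit{Can the impossibility theorem be proved without studying the regions chosen by the router?}
\end{center}

\paragraph{Our contributions} We show that it can, by looking at the outputs of the layer.

\begin{enumerate}
\item \textbf{A short proof of the full theorem.} Whatever the router does, the output lies in one of $m^k$ fixed subspaces of dimension at most $k\dexp$. Summing a Gaussian integral over these subspaces proves the theorem with $c=c'=1/8$, for every gating function.

\item \textbf{Stronger statements from the same computation.} Changing one parameter shows that the theorem holds for every $c>0$, with $c'$ depending on $c$. The computation also extends to all linear targets and all Gaussian input distributions.
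\end{enumerate}

The tools are classical. Unions of subspaces underlie the known lower bounds for sparse approximation \cite{FRGR06,AT07,JK09,MM18}, and our use of Jensen's inequality is the textbook method for bounding an expected maximum \cite[Section 2.5]{BLM13}. Our contribution is to observe that together they replace the whole of the earlier argument, including the imported lemma.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:discussion} compares it with the original, and Section~\ref{sec:related} covers further related work. Appendix~\ref{app:general} treats general Gaussians. Appendix~\ref{app:dictionary} shortens the proof of the companion result of \cite{Boi25} on dictionary-sparse inputs. The main proof uses neither appendix.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{Boi25}, with output dimension $d$. All functions are measurable, logarithms are natural, and $[m]=\{1,\dots,m\}$.

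\begin{definition}[MoE layer]
An $(m,k)$-MoE with expert dimension $\dexp$ is a function
\begin{equation}\label{eq:moe}
\fmoe(x)=\sum_{i=1}^m g(x)_i\,A_i\,\sigma(B_ix),
\qquad A_i\in\R^{d\times\dexp},\quad B_i\in\R^{\dexp\times d}.
\end{equation}
Here the activation $\sigma:\R\to\R$ acts entrywise, and the gating function $g:\R^d\to\R^m$ has at most $k$ nonzero entries at each input. Expert $i$ is \emph{active} at $x$ if $g(x)_i\ne0$. The gating is \emph{hard} if the active experts have equal weights summing to one.
\end{definition}

\begin{definition}[Approximation]
The layer \emph{$\epsilon$-approximates} a function $f^*$ under a distribution $D$ if $\E_{x\sim D}\|f^*(x)-\fmoe(x)\|^2\le\epsilon$.
\end{definition}

\section{Sparse MoEs fail on Gaussian data}\label{sec:main}

\subsection{One Gaussian integral rules out the identity function}

\begin{theorem}[Theorem 3.3 of \cite{Boi25}, with explicit constants and arbitrary gating]\label{thm:main}
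Let $x\sim N(0,I_d/d)$. Every $(m,k)$-MoE with expert dimension $\dexp$ satisfies
\begin{equation}\label{eq:main}
\E\|x-\fmoe(x)\|^2\;\ge\;\frac{d-k\dexp-2k\log m}{2d}.
\end{equation}
In particular, no $(m,k)$-MoE with $k\dexp<d/2$ and $m^k\le e^{d/8}$ can $\frac18$-approximate the identity function.
\end{theorem}

\begin{proof}
Let $\epsilon$ be the left side of \eqref{eq:main}, which we may assume is finite. For each tuple $J=(i_1,\dots,i_k)\in[m]^k$, let $P_J$ be the orthogonal projection onto the orthogonal complement of the columns of $A_{i_1},\dots,A_{i_k}$. Then $\rank P_J\ge d-k\dexp$.

At every input $x$, some tuple $J$ contains all the active experts. For that tuple $P_J\fmoe(x)=0$, and so
\begin{equation}\label{eq:pointwise}
\|x-\fmoe(x)\|\ge\|P_Jx\|.
\end{equation}

For each fixed $J$, the variable $d\|P_Jx\|^2$ is a sum of $\rank P_J$ independent copies of $Z^2$, where $Z\sim N(0,1)$. Moreover, $\E e^{-Z^2}=(2\pi)^{-1/2}\int e^{-3z^2/2}\,dz=3^{-1/2}\le e^{-1/2}$. Using Jensen's inequality, then \eqref{eq:pointwise}, and then this integral,
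\begin{equation}\label{eq:chain}
e^{-d\epsilon}
\;\le\;\E\,e^{-d\|x-\fmoe(x)\|^2}
\;\le\;\sum_{J\in[m]^k}\E\,e^{-d\|P_Jx\|^2}
\;\le\;m^k\,e^{-(d-k\dexp)/2}.
\end{equation}
Taking logarithms gives \eqref{eq:main}. If $k\dexp<d/2$ and $k\log m\le d/8$, its right side exceeds $\frac14-\frac18=\frac18$.
\end{proof}

The next three remarks compare the strength of this result with that of the original.

\begin{remark}[The quantitative bound is recovered]
The proof in \cite[Appendix B]{Boi25} ends with the lower bound $\frac{c'}{d}(d-C'k\log m-k\dexp)$, for unspecified constants. Inequality \eqref{eq:main} is this bound with $c'=1/2$ and $C'=2$.
\end{remark}

\begin{remark}[The constant $c$ need not be small]
For any $t>0$ we have $\E e^{-tZ^2}=(1+2t)^{-1/2}$, so the steps of \eqref{eq:chain} give
\[
e^{-td\epsilon}\le m^k(1+2t)^{-(d-k\dexp)/2}.
\]
Suppose that $k\dexp<d/2$ and $m^k\le e^{cd}$, where $c>0$ is arbitrary. Choosing $1+2t=e^{4c+1}$ makes the right side at most $e^{-d/4}$. Hence $\epsilon\ge 1/(4t)>\frac12e^{-4c-1}$.
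\end{remark}

\begin{remark}[Which experts are covered]
We used only that each expert takes values in a fixed subspace of dimension at most $\dexp$. The argument of \cite{Boi25} uses a different property: when the active set is $S$, a hard-gated layer equals $h_S(\Pi_Sx)$ for some function $h_S$ and some orthogonal projection $\Pi_S$ of rank at most $k\dexp$.

Our computation works from that property too. For fixed $S$, conditionally on $\Pi_Sx$, the variable $d\|(I_d-\Pi_S)(x-h_S(\Pi_Sx))\|^2$ is a sum of at least $d-k\dexp$ independent terms of the form $(Z-a)^2$. Since $\E e^{-(Z-a)^2}=3^{-1/2}e^{-a^2/3}\le e^{-1/2}$, it follows that
\[
\E\,e^{-d\|x-h_S(\Pi_Sx)\|^2}\le e^{-(d-k\dexp)/2}.
\]
Summing over the at most $(m+1)^k$ active sets, as in \eqref{eq:chain}, gives \eqref{eq:main} with $m+1$ in place of $m$.
\end{remark}

\subsection{The same integral handles any covariance and any linear target}

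The control experiments of \cite{Boi25} use Gaussians whose mean and covariance match those of real activations. Theorem~\ref{thm:main} does not cover these distributions, but its proof adapts to them.

\begin{informaltheorem}[Routing is worth at most about $2k\log m$ neurons]
For any Gaussian input distribution and any linear target, the error of an $(m,k)$-MoE is at least half the error of the best dense affine layer of width $k\dexp+\lceil2k\log m\rceil$.
\end{informaltheorem}

The formal version is Theorem~\ref{thm:general}.

\section{Discussion}\label{sec:discussion}

The obstacle in any proof of Theorem~\ref{thm:main} is that the router sees $x$, so the active experts are correlated with the input. The proof in \cite{Boi25} deals with this by conditioning on the active set. It discards the routing regions of small probability, applies the imported lemma on each remaining region, and averages the resulting bounds. The lemma is needed because the conditioned input is no longer Gaussian.

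In \eqref{eq:chain}, the term selected by the router is bounded by the sum of all $m^k$ terms before its expectation is evaluated. Every integral is therefore taken against the original Gaussian, and factors into one-dimensional integrals. This removes the partition, the probability cutoff and the lemma, and no tail bound is needed in their place. It also explains why hard gating is unnecessary: changing the weights of the active experts does not move the output out of their span.

Like the original theorem, our bounds concern linear targets. They do not by themselves explain the Gaussian experiments of \cite{Boi25}, in which the teacher is a trained nonlinear MLP.

\section{Further related work}\label{sec:related}

\paragraph{Lower bounds for sparse approximation}
Outside the MoE literature, the closest work asks how well a random vector can be approximated by a few elements of a dictionary. Fletcher, Rangan, Goyal and Ramchandran \cite{FRGR06} bound this error for Gaussian vectors using rate-distortion theory. Jeong and Kim \cite{JK09} combine quantization with the Shannon lower bound. Ak\c{c}akaya and Tarokh \cite{AT07} and Mulayoff and Michaeli \cite{MM18} take a union bound over spherical neighborhoods of subspaces, and then estimate incomplete beta integrals.

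Once \eqref{eq:pointwise} is observed, Theorem~\ref{thm:main} becomes a problem of this type. The underlying geometric fact, that a random vector is far from a small union of subspaces, should be credited to those works. They aim at sharp tradeoffs, whereas we do not optimize constants. In return, \eqref{eq:chain} needs no quantization, information theory or estimate of spherical area.

\paragraph{Exponential moments}
The standard proof of the maximal inequality for sub-Gaussian variables exponentiates, applies Jensen's inequality, and replaces a maximum by a sum \cite[Section 2.5]{BLM13}. This device is commonly attributed to Pisier. We apply it to the variables $-d\|P_Jx\|^2$.

\paragraph{Linear versus nonlinear approximation}
Litvak and Tikhomirov \cite[Section 7]{LT16} compare keeping the largest coordinates of a random vector with keeping a fixed set of coordinates. Theorem~\ref{thm:general} is a comparison in the same spirit, in which the adaptive choice ranges over the spans of the experts.

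\appendix

\section{Extension to general Gaussian inputs and linear targets}\label{app:general}

\begin{theorem}[General Gaussian inputs]\label{thm:general}
Let $x\sim N(\mu,\Sigma)$ and $M\in\R^{d\times d}$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M\Sigma M^\top$. Set $w=k\dexp+\lceil2k\log m\rceil$. Every $(m,k)$-MoE with expert dimension $\dexp$ satisfies
\[
\E\|Mx-\fmoe(x)\|^2\ge\frac12\sum_{j>w}\lambda_j.
\]
\end{theorem}

The sum is the error of the affine map $x\mapsto M\mu+QM(x-\mu)$, where $Q$ projects onto the top $\min(w,d)$ eigenvectors of $M\Sigma M^\top$. This map is a dense layer of width at most $w$, with linear activation and an output bias.

We use the Cauchy interlacing theorem \cite[Section 4.3]{HJ13}. It states that if $C\in\R^{d\times d}$ is symmetric and $U\in\R^{d\times(d-s)}$ has orthonormal columns, then the $j$th largest eigenvalue of $U^\top CU$ is at least the $(j+s)$th largest eigenvalue of $C$.

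\begin{proof}
Write $\epsilon$ for the error and $s=k\dexp$. We may assume that $\epsilon<\infty$, $w<d$ and $\lambda_{w+1}>0$, since otherwise the claim is trivial. Set $t=1/\lambda_{w+1}$.

For $J=(i_1,\dots,i_k)\in[m]^k$, choose $U_J\in\R^{d\times(d-s)}$ with orthonormal columns that are orthogonal to those of $A_{i_1},\dots,A_{i_k}$. As in \eqref{eq:pointwise}, for every $x$ some $J$ satisfies $\|Mx-\fmoe(x)\|\ge\|U_J^\top Mx\|$.

For fixed $J$, the vector $U_J^\top Mx$ has independent Gaussian coordinates in an eigenbasis of its covariance. By interlacing, their variances are at least $\lambda_{s+1},\dots,\lambda_d$, respectively. For $Y\sim N(a,\lambda)$, completing the square gives
\[
\E e^{-tY^2}=(1+2t\lambda)^{-1/2}e^{-ta^2/(1+2t\lambda)}\le(1+2t\lambda)^{-1/2}.
\]
The steps of \eqref{eq:chain} therefore yield
\[
e^{-t\epsilon}\le\sum_{J\in[m]^k}\E\,e^{-t\|U_J^\top Mx\|^2}\le m^k\prod_{j>s}(1+2t\lambda_j)^{-1/2}.
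\]
The function $\log(1+2u)$ is concave and increasing, and $\log3\ge1$, so $\log(1+2u)\ge\min(1,u)$ for $u\ge0$. Also, $t\lambda_j\ge1$ for $j\le w$ and $t\lambda_j\le1$ for $j>w$. Taking logarithms,
\[
2t\epsilon\;\ge\;(w-s)+t\sum_{j>w}\lambda_j-2k\log m\;\ge\;t\sum_{j>w}\lambda_j.\qedhere
\]
\end{proof}

\section{A shorter proof of approximability under dictionary-sparse inputs}\label{app:dictionary}

Theorems 3.6 and C.6 of \cite{Boi25} show that sparse MoEs do approximate linear and polynomial targets on dictionary-sparse data. We keep the construction given there. The classical polarization identity replaces its two lemmas on tensor rank, and makes the expert width explicit.

\subsection{Definitions}

Let $v_1,\dots,v_m\in\R^d$ be unit vectors, and let $k\le m$. For a $k$-element set $S\subseteq[m]$, put $V_S=\mathrm{span}\{v_i:i\in S\}$. A distribution is \emph{$(m,k)$-dictionary-sparse} if it is supported on the union of the $V_S$. From the $(\gamma,k)$-approximate orthogonality assumed in \cite{Boi25}, we need only that
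\begin{equation}\label{eq:orth}
\Big\|\sum_{i\in S}\langle v_i,x\rangle v_i-x\Big\|\le\gamma\|x\|\qquad\text{for all such $S$ and all }x\in V_S.
\end{equation}

A homogeneous polynomial map of degree $p\ge1$ has the form $f^*(x)=T(x,\dots,x)$, where $T:(\R^d)^p\to\R^d$ is multilinear. Let $\|T\|_{\mathrm{op}}$ be the maximum of $\|T(y_1,\dots,y_p)\|$ over unit vectors. The map has \emph{rank-$r$ interactions} with the dictionary if there are vectors $a_{ij},u_{ijl}\in\R^d$ such that, for every $i\in[m]$,
\begin{equation}\label{eq:rank}
T(y_1,\dots,y_{p-1},v_i)=\sum_{j=1}^r a_{ij}\prod_{l=1}^{p-1}\langle u_{ijl},y_l\rangle.
\end{equation}
Linear maps are the case $p=r=1$.

\subsection{Statement and proof}

\begin{theorem}[Approximability result of \cite{Boi25}, with explicit width]
Let $D$ be an $(m,k)$-dictionary-sparse distribution in the unit ball, for a dictionary satisfying \eqref{eq:orth}, and let $f^*$ have rank-$r$ interactions. Then some hard-gated $(m,k)$-MoE with $\sigma(z)=z^p$ and $\dexp=2^{p-1}r$ satisfies
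\[
\|\fmoe(x)-f^*(x)\|\le\gamma\|T\|_{\mathrm{op}}\qquad\text{on the support of }D.
\]
\end{theorem}

This pointwise bound is the one established by the proofs in \cite{Boi25}. It gives mean squared error at most $\gamma^2\|T\|_{\mathrm{op}}^2$; the statements there record the unsquared quantity.

\begin{proof}
Let expert $i$ compute $k\langle v_i,x\rangle\,T(x,\dots,x,v_i)$. Order the $k$-element sets, and let the gate put weight $1/k$ on each member of the first $S$ with $x\in V_S$, using $S=[k]$ if there is none. By linearity in the last argument,
\[
\fmoe(x)-f^*(x)=T\Big(x,\dots,x,\ \sum_{i\in S}\langle v_i,x\rangle v_i-x\Big),
\]
so \eqref{eq:orth} gives the error bound.

By \eqref{eq:rank}, each expert is a sum of $r$ terms, each a fixed vector times a product of $p$ linear forms in $x$. Such a product takes $2^{p-1}$ neurons, because
\[
z_1\cdots z_p=\frac{1}{2^{p-1}p!}\sum_{\delta\in\{\pm1\}^p,\ \delta_1=1}\delta_1\cdots\delta_p\,(\delta_1z_1+\dots+\delta_pz_p)^p.
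\]
To verify this identity, first sum over all $\delta\in\{\pm1\}^p$. A monomial survives only if all its exponents are odd, which leaves $2^pp!\,z_1\cdots z_p$. The terms for $\delta$ and $-\delta$ are equal, so fixing $\delta_1=1$ halves the sum.
\end{proof}

\end{document}
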